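# Least Favorable Clutter with Prescribed Second Moments: Asymptotic Minimaxity of LMMSE Tracking for Kinematic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear minimum mean squared error (LMMSE) tracker of Sigalov, Michaeli and Oshman averages the $N$ detections of each scan. We bound the gain available to nonlinear trackers, as $N\to\infty$, when the clutter is specified only through the two moments that this filter uses. The true detection is always present, the filter is in steady state, and the clutter covariance is a fixed multiple of the innovation covariance. The targets are kinematic: they have independent axes, each consisting of integrators and possibly stable modes.

For a target diffusing on a line, a temporally white clutter is constructed under which no tracker has relative gain above $(\ln N)^C/N$. This order is sharp up to the logarithms. For every other kinematic target, white clutter always leaves a gain bounded away from zero. If the higher moments of the clutter may depend on past scans, the gain can be driven to zero for every kinematic target, so averaging is asymptotically minimax. The constructed clutter detections are uncorrelated but not independent.

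## I. Introduction

A tracker operating in clutter receives several detections per scan and is not told which one came from the target. The optimal filter weighs exponentially many association histories. Practical trackers, such as the probabilistic data association filter [2], approximate it by favoring the detections that agree with the prediction.

Sigalov, Michaeli and Oshman [1] took a different route. They modeled the clutter as centered on the filter's own prediction and derived the LMMSE filter of the resulting feedback system. This filter gives all detections equal weight, and its error depends on the clutter only through two moments. In a one-dimensional simulation it competed well with nonlinear methods in heavy clutter.

Can any tracker guarantee a smaller error from the same two moments? For additive noise the answer is negative, because Gaussian noise is least favorable (see, e.g., [3]). That argument fails in clutter. One of the detections is the true measurement itself, and a nonlinear tracker may single it out by its consistency from scan to scan.

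We show that the answer is nevertheless asymptotically negative, for kinematic targets with $N$ detections per scan, one of them true. We construct clutter that has exactly the prescribed moments, never observes the target directly, and leaves almost no useful information outside the sum of the detections. White clutter can do this if and only if the target diffuses on a line, which is the case simulated in [1]. All other kinematic targets require further feedback from past scans, and for them such feedback suffices.

Sec. II gives the model, the results and the related work. Sec. III develops the common tools. White clutter is treated in Sec. IV and feedback clutter in Sec. V. Sec. VI discusses the example of [1], and Sec. VII concludes.

## II. System Model and Related Work

The state $x_k\in\mathbb R^n$ and the true detection $z_k\in\mathbb R^m$ obey
$$x_{k+1}=Ax_k+w_k,\qquad z_k=Hx_k+v_k,\tag{1}$$
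with independent $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, where $R\succ0$. Put $W_t=\sum_{0\le j<t}A^jQ(A^j)^\top$.

We call the target *kinematic* if (1) is a fixed system made of $m$ independent axes with the following properties.

- Each axis has a scalar measurement, is observable, and is controllable from the noise.
- Axis $i$ has the eigenvalue $1$ with multiplicity $r_i\ge1$, called its order. Its other eigenvalues lie in the open unit disk.

Let $d=\sum_i(2r_i-1)$. A random walk in $\mathbb R^m$ has $d=m$, and a nearly constant velocity target has $d=3m$. By *diffusing on a line* we mean $d=1$.

The scan $Y_k$ is the unordered list of $z_k$ and $L=N-1$ clutter detections $\hat z_k+a_{k,i}$, where $\hat z_k=H\hat x_k^-$ is the predicted measurement. Write $\mathcal Y_k=(Y_0,\dots,Y_k)$. Fix $\kappa>0$, set $\tau=1+L\kappa$, and let $P\succ0$ solve
$$P=AP^+A^\top+Q,\quad P^+=P-\tau^{-1}PH^\top S^{-1}HP,\quad S=HPH^\top+R.\tag{2}$$
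This is the modified Riccati equation familiar from [10]. For kinematic targets we use the solution given by Lemma 1. We start in steady state, with $\hat x_0^-=0$ and $x_0\sim\mathcal N(0,P)$ independent of the noises.

The clutter is *admissible* if two conditions hold. First, given $\mathcal Y_{k-1}$, the offsets $(a_{k,i})_i$ are jointly independent of $x_0$, the noise sequences, and the earlier offsets. Second,
$$\mathbb E[a_{k,i}\mid\mathcal Y_{k-1}]=0,\qquad \mathbb E[a_{k,i}a_{k,j}^\top\mid\mathcal Y_{k-1}]=\delta_{ij}\,\kappa S.\tag{3}$$
It is *white* if, in addition, the joint law of the offsets depends on neither $k$ nor $\mathcal Y_{k-1}$. The independent uniform clutter of [1] is an example.

The filter of [1] is
$$\hat x_k=\hat x_k^-+K\sum_{y\in Y_k}(y-\hat z_k),\qquad \hat x_{k+1}^-=A\hat x_k,\qquad K=\tau^{-1}PH^\top S^{-1}.\tag{4}$$
(The first term of the matrix $D$ in [1, Sec. IV-C] should have a minus sign.) Define
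$$\nu_k=z_k-\hat z_k,\qquad s_k=\sum_i a_{k,i},\qquad \xi_k=\sum_{y\in Y_k}y-L\hat z_k=z_k+s_k .$$
The $s_k$ are uncorrelated with each other and with the target and its noises, and have covariance $(\tau-1)S$. Thus (4) is the Kalman filter for the measurements $\xi_k$. Its error covariance is $P^+$ for every admissible clutter, and $\nu_k$ has covariance $S$.

Let $P_k^*$ be the error covariance of $\mathbb E[x_k\mid\mathcal Y_k]$, the best tracker that knows the clutter law. Its *gain* $\gamma_k\in[0,1]$ is the smallest number such that
$$P_k^*\succeq(1-\gamma_k)P^+ .$$

Throughout, $N$ is sufficiently large and $\ell=\ln N$. The positive constants $c,C$ do not depend on $N$, $k$ or the clutter law. The notation $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$, a property preserved under multiplication by powers of $N$.

**Theorem 1.** *Let the target be kinematic with $d=1$.*

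*(a) There is a white clutter for which $\gamma_k=\tilde O(1/N)$ for all $k\ge0$.*

*(b) For every white clutter, $\gamma_k\ge c/N$ for all $k\ge2\tau$.*

**Theorem 2.** *Let the target be kinematic with $d\ge2$. For every white clutter and all $k\ge6\tau$, $\gamma_k\ge c$. If $d\ge3$, then $\operatorname{tr}(S^{-1}HP_k^*H^\top)\to0$ and $\gamma_k\to1$ as $N\to\infty$, uniformly over white clutter and $k\ge6\tau$.*

**Theorem 3.** *Consider any system (1) for which the solution of (2) satisfies $P\preceq\beta W_\tau$. There is an admissible clutter for which $\gamma_k=\tilde O(N^{-2/(n+2)})$ for all $k\ge0$. The constants depend only on $n,m,\kappa,\beta$. Every kinematic target satisfies the hypothesis with $\beta$ independent of $N$.*

Since (4) attains $P^+$ under every admissible clutter, we obtain the following.

**Corollary.** *For a kinematic target, uniformly in $k$ and $u\ne0$,*
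$$\inf_{\text{trackers }\check x_k}\ \sup_{\text{admissible clutter}}\ \frac{\mathbb E\,(u^\top(x_k-\check x_k))^2}{u^\top P^+u}\longrightarrow1 .$$
*If $d=1$, the supremum may be restricted to white clutter.*

The standard lower bounds in clutter are Cramér–Rao bounds with an information reduction factor [4], [5]; see also [6]. Optimal tracking of a diffusing target in independent background noise has recently been studied by methods of statistical physics [7]–[9], and there too the dimension plays a decisive role. These works fix the law of the clutter or background. We know of no earlier construction of asymptotically least favorable clutter, and of no lower bound matching the error of (4).

Several of our tools are borrowed. Hiding one item among a random number of dummies is a device from differential privacy [11], [12]. The discrete Gaussian estimates are standard in lattice theory [13]. Computing likelihood moments from overlaps of independent paths comes from directed polymers [14]. The telescoping in Sec. V follows the analysis of particle filters [15], and the chain test in Sec. IV-E is in the spirit of [16].

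## III. Reduction to the Sum of the Detections

### A. Computation of the Error Scales

On an axis of order $r$, let $x^\circ$ be the component of the state in the generalized eigenspace of $1$. We use the coordinates $H(A-I)^ix^\circ$, $0\le i<r$, followed by the stable components. Put
$$\Gamma_t=\operatorname{diag}(t^{2r-1},t^{2r-3},\dots,t,1,\dots,1).$$

**Lemma 1.** *For a kinematic target, (2) has a solution that is block diagonal over the axes. On each axis, both $P$ and $W_\tau$ lie between $c\Gamma_\tau$ and $C\Gamma_\tau$. In particular, $P\preceq CW_\tau$ and $\det S\asymp N^d$.*

*Proof.* Consider one axis. As $t\to\infty$, $\Gamma_t^{-1/2}W_t\Gamma_t^{-1/2}$ converges to a block diagonal matrix. One block is a multiple of the Gram matrix of the functions $y^{r-1-i}/(r-1-i)!$ on $[0,1]$. The other is the Gramian of the stable part. Both are positive definite by controllability, which proves the claim about $W_\tau$.

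For a trial value $S\ge R$, let $P(S)$ be the steady-state Kalman prediction covariance when the measurement variance is $R+(\tau-1)S\le\tau S$. Compare the Kalman predictor with the following one: fit a polynomial of degree $r-1$ to the last $t$ measurements by least squares, and estimate the stable part by zero. Its weights for coordinate $i$ are $O(t^{-1-i})$, so its error variance there is at most
$$Ct^{-2i}\left(t^{2r-1}+\tau S/t\right).\tag{5}$$

Take $t$ to be a large constant multiple of $\tau$. Then $HP(S)H^\top+R\le C\tau^{2r-1}+S/2$. The left side is continuous in $S$ and at least $R$, so it has a fixed point $S\le 2C\tau^{2r-1}$. At this point $P(S)$ solves (2), and (5) gives $P\preceq C\Gamma_\tau$. Finally, (2) implies $P\succeq(1-1/\tau)APA^\top+Q$, and iteration gives $P\succeq cW_\tau$. ∎

### B. Memory of the Filter

**Lemma 2.** *Suppose that $P\preceq\beta W_\tau$, and that the $s_j$ are i.i.d. Gaussian and independent of the target and its noises. Let $0\le i\le k$.*

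*(a) $\mathbb E[x_k\mid x_i,\xi_{0:k}]$ equals $\Phi_{k-i}x_i$ plus a function of $\xi_{0:k}$, where $\Phi_tP\Phi_t^\top\preceq Ce^{-ct/\tau}P$.*

*(b) The information matrix $\mathcal I$ of $\xi_{i+1:k}$ about $x_i$ satisfies $\mathcal I\preceq CP^{-1}$.*

*(c) $\operatorname{Cov}(x_i\mid\xi_{0:k})\succeq cP$, and $\operatorname{Cov}(x_j\mid x_i,\xi_{0:k})\succeq cW_{\min(j-i,\tau)}$ for $i<j\le k$.*

*Proof.* Choose coordinates with $P=I$ and $S=I$. Then (2) gives
$$\|H\|\le1,\qquad \|A\|^2\le\tau/(\tau-1).\tag{6}$$
Run the Kalman filter from a known $x_i$, and let $\Sigma_t\preceq I$ be its error covariance after $t$ steps. The measurement noise covariance is at least $(\tau-1)I$. Hence the gains are $O(1/\tau)$, and each closed-loop matrix has norm at most $1+C/\tau$. Also $\Sigma_t\succeq(1-1/\tau)(A\Sigma_{t-1}A^\top+Q)$. It follows that $\Sigma_t\succeq cW_{\min(t,\tau)}$, and so $\Sigma_t\succeq cI$ for $t\ge\tau$.

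Let $\Psi$ be the closed-loop transition from step $t\ge\tau$ to step $t'=t+\lceil\tau\rceil$. Then $\Sigma_{t'}-\Psi\Sigma_t\Psi^\top$ is the error covariance of a linear filter started from a known state $\lceil\tau\rceil$ steps earlier. It is therefore at least $\Sigma_{\lceil\tau\rceil}\succeq c\Sigma_{t'}$. Thus $\Psi\Sigma_t\Psi^\top\preceq(1-c)\Sigma_{t'}$, and iteration proves (a).

The innovations of this filter are independent and have covariance at least $(\tau-1)I$. They depend on $x_i$ through $HA\Phi_{t-1}$. Hence $\|\mathcal I\|\le C\tau^{-1}\sum_te^{-ct/\tau}\le C$, which is (b).

By (b), conditioning on the later measurements shrinks a filtering covariance by at most a constant factor. Applying this to $P^+$ and to $\Sigma_{j-i}$ gives (c). ∎

### C. Completion of the Clutter

A vanishing fraction of the clutter, which we call *ghosts*, will hide the target. The remaining detections enforce (3) without revealing anything more. Write $|y|_S^2=y^\top S^{-1}y$.

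**Lemma 3.** *Suppose that at each scan, offsets $g_1,\dots,g_G$ are drawn using only $\mathcal Y_{k-1}$ and fresh randomness, with*
$$G\le4N/\ell^3,\qquad \mathbb E\Big[\sum_i|g_i|_S^2\Bigm|\mathcal Y_{k-1}\Big]\le CN/\ell .$$
*They can be completed to an admissible clutter, which is white if their law is fixed, such that:*

*(a) the $s_k$ are i.i.d. Gaussian, independent of the target, its noises, and all other sources of randomness;*

*(b) $Y_k$ is a function of $\mathcal Y_{k-1}$, $\xi_k$, independent randomness, and the unordered list $Z_k=\{z_k,\hat z_k+g_1,\dots,\hat z_k+g_G\}$.*

*Proof.* Take $S=I$ and draw $s_k\sim\mathcal N(0,L\kappa I)$. Put
$$F=L-G,\qquad a_0=\frac{s_k-\sum_ig_i}{F},\qquad \Xi=L\kappa I-\mathbb E\Big[\sum_ig_ig_i^\top+Fa_0a_0^\top\Bigm|\mathcal Y_{k-1}\Big].$$
By Cauchy–Schwarz the expectation is $O(N/\ell)$, so $\Xi\succ0$. Add the $\lfloor F/2\rfloor$ pairs of offsets
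$$a_0\pm\big(\Xi/(2\lfloor F/2\rfloor)\big)^{1/2}\eta_i,$$
with $\eta_i$ i.i.d. uniform on $[-\sqrt3,\sqrt3]^m$. If $F$ is odd, add $a_0$ as well. Permute all $L$ offsets at random.

The offsets are exchangeable and sum to $s_k$, so each has conditional mean zero. Both $\sum_ia_{k,i}a_{k,i}^\top$ and $s_ks_k^\top$ have conditional mean $L\kappa I$. Exchangeability now gives (3). Part (b) follows from
$$F=N-|Z_k|,\qquad Fa_0=\xi_k-\hat z_k-\sum_{y\in Z_k}(y-\hat z_k).\qquad∎$$

For such clutter Lemma 2 applies, $\hat x_k=\mathbb E[x_k\mid\xi_{0:k}]$, and the errors of (4) are Gaussian.

## IV. White Clutter

In Secs. IV-A to IV-D we have $d=1$, and we write $\sigma^2=S\asymp N$. The first three subsections prove Theorem 1(a).

### A. Clutter Model

The ghosts are placed near the points of a fine grid. Their counts fluctuate strongly from one grid point to the next, which hides the target locally. They also fluctuate coherently over long distances, which hides its coarse position.

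Let $h=1/\ell$, and let $M$ be the smallest odd integer exceeding $4\ell^2\sigma$. The grid points are $hb$ for integers $|b|<M/2$, and we identify their indices with $\mathbb Z_M$. Let $\Pi$ be the orthogonal projection onto the Fourier modes $e^{2\pi\mathrm itb/M}$ with $|t|\le\ell^3$. Set
$$\bar q=\Big\lfloor\frac{N}{\ell^3M}\Big\rfloor,\qquad \lambda=\frac{\ell^3}{\bar q}=\tilde O(N^{-1/2}),\qquad J=\lambda^2\Big(I-\Pi+\frac1M\Pi\Big).$$
The entries of $\Pi$ are at most $3\ell^3/M$ in modulus. Therefore
$$|J_{bb'}|\le\lambda^2\big(\mathbb 1\{b=b'\}+3\ell^3/M\big),\qquad (J^{-1})_{bb}\le4\bar q^2/\ell^3.\tag{7}$$

At each scan, draw a count vector $q\in\mathbb Z^M$ from
$$p(q)\propto\exp\big(-\tfrac12(q-\bar q\mathbf 1)^\top J(q-\bar q\mathbf 1)\big).$$
Put $\alpha=R/(R+(\tau-1)S)$ and $\varrho=(1-\alpha)R/2$. If every $q_b$ lies in $[0,2\bar q]$, draw $q_b$ independent ghost offsets from $\mathcal N(hb,\varrho)$ for each $b$. Otherwise use no ghosts. Complete the clutter by Lemma 3.

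The second case has negligible probability. Indeed, a shifted Gaussian lattice sum is largest at shift zero, because its Fourier coefficients are positive. Completing the square gives $\mathbb Ee^{y^\top(q-\bar q\mathbf 1)}\le e^{y^\top J^{-1}y/2}$, and the Chernoff bound with (7) applies.

### B. Reduction to the Counts

Fix $k$ and a vector $u$ with $u^\top P^+u=1$. Let $T=\lceil\tau\ell^2\rceil$ and $\mathcal B=\{j\ge0:k-T<j\le k\}$. Reveal to the tracker the information $\mathcal G$ consisting of $\xi_{0:k}$ and, if $k\ge T$, of $x_{k-T}$ and $\mathcal Y_{k-T}$. By Lemma 2(a), $u^\top(\mathbb E[x_k\mid\mathcal G]-\hat x_k)$ has negligible variance. Put
$$f=u^\top(x_k-\mathbb E[x_k\mid\mathcal G]).$$
Given $\mathcal G$, this is a centered Gaussian variable with variance at most one. By Lemma 3(b), it suffices to prove
$$\mathbb E\big(\mathbb E[f\mid\mathcal G,(Z_j)_{j\in\mathcal B}]\big)^2=\tilde O(1/N).\tag{8}$$

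Let $\varphi_\varrho$ be the $\mathcal N(0,\varrho)$ density. Poisson summation gives, uniformly in $y\in\mathbb R$ and $|\theta|\le\pi$,
$$\sum_{b\in\mathbb Z}h\varphi_\varrho(hb-y)e^{\mathrm i\theta b}=e^{\mathrm i\theta y/h-\varrho\theta^2/(2h^2)}+\text{negligible}.\tag{9}$$
The same holds with $\varrho/2$ in place of $\varrho$.

Given $\mathcal G$ and the state path, the $\nu_j$, $j\in\mathcal B$, are independent with laws $\mathcal N(\mu_j,2\varrho)$, where
$$\mu_j=(1-\alpha)Hx_j+\alpha\xi_j-\hat z_j.$$
Draw conditionally independent labels $b_j\in\mathbb Z$ with probabilities proportional to $\varphi_\varrho(hb_j-\mu_j)$. We have the identity
$$\varphi_\varrho(hb-\mu)\varphi_\varrho(y-hb)=\varphi_{2\varrho}(y-\mu)\,\varphi_{\varrho/2}\big(hb-\tfrac{\mu+y}2\big).$$
Together with (9), it shows that $hb_j+\mathcal N(0,\varrho)$ has the conditional law of $\nu_j$, up to negligible total variation. Moreover, $|b_j|<M/2$ outside a negligible event, since $\nu_j\sim\mathcal N(0,\sigma^2)$.

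Thus the true detection acts as one more ghost. Outside a negligible event, the lists $Z_j$ can be simulated from $\mathcal G$ and the vectors
$$q^j+\mathbf e_{b_j},\qquad j\in\mathcal B,\tag{10}$$
where the $q^j$ are i.i.d. with law $p$, and $\mathbf e_b$ is the unit vector indexed by $b$ modulo $M$. Clipping an estimate of $f$ to $[-\ell,\ell]$ has negligible cost, and after clipping so does the exceptional event. It therefore suffices to prove (8) with the data (10).

### C. Computation of the Likelihood Moments

Condition on $\mathcal G$. All bounds below are uniform in its value. Let $\mathbb E_0$ refer to the law under which the vectors (10) are i.i.d. with law $p$. For a path $\omega=(x_j,b_j)_{j\in\mathcal B}$, the likelihood ratio of observed vectors $(q^j)$ is
$$\Lambda_\omega=\prod_jp(q^j-\mathbf e_{b_j})/p(q^j).$$
Put $\Lambda=\mathbb E_\omega\Lambda_\omega$ and $\Upsilon=\mathbb E_\omega[f\Lambda_\omega]$. The posterior mean of $f$ is $\Upsilon/\Lambda$.

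Integer shifts preserve the normalizing constant of $p$. Completing the square therefore gives the exact formula
$$\mathbb E_0\prod_i\Lambda_{\omega_i}=\exp\sum_{i<i'}V(\omega_i,\omega_{i'}),\qquad V(\omega,\omega')=\sum_{j\in\mathcal B}J_{b_jb_j'}.\tag{11}$$

*Size of the overlap.* Let $\omega,\omega'$ be independent, and condition on both up to time $i$. We have $HW_tH^\top+R\ge ct$. By Lemma 2(c) and (9), for $j>i$ each residue of $b_j$ modulo $M$ has probability at most
$$C\min(j-i,\tau)^{-1/2}+C/M.$$
By (7), the conditional mean of $\sum_{j\ge i}|J_{b_jb'_j}|$ is then at most
$$\varepsilon=C\lambda^2\big(T/\sqrt\tau+T\ell^3/M\big)=\tilde O(N^{-1/2}).$$
Expand the $r$th power of the sum over ordered times and condition successively. This gives $\mathbb E|V|^r\le r!\,\varepsilon^r$ for all integers $r\ge1$. Consequently,
$$\|e^V-1\|_6\le C\varepsilon,\qquad\|e^V-1-V\|_2\le C\varepsilon^2.\tag{12}$$

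*The numerator.* Let $f'$ be the value of $f$ on $\omega'$. By (11) and (12),
$$\mathbb E_0\Upsilon^2=\mathbb E[ff'e^V]=\mathbb E[ff'V]+O(\varepsilon^2).$$
Put $\hat f_j(t)=\mathbb E[fe^{2\pi\mathrm itb_j/M}]$. Parseval's identity gives
$$\mathbb E[ff'V]=\frac{\lambda^2}{M}\sum_{j\in\mathcal B}\Big(\frac1M\sum_{|t|\le\ell^3}|\hat f_j(t)|^2+\sum_{\ell^3<|t|<M/2}|\hat f_j(t)|^2\Big).$$
Since $|\hat f_j|\le1$, the low frequencies contribute at most $3\lambda^2T\ell^3/M^2=\tilde O(1/N)$. The high frequencies are negligible, as we check in two cases.

- Suppose $k\ge T$ and $j<k-T+\tau$. Then $\mathbb E[f\mid x_j,b_j]=\mathbb E[f\mid x_j]$ is negligible in $L^2$, by Lemma 2(a).
- Otherwise $\operatorname{Var}\mu_j\ge c\sigma^2$, by Lemma 2(c). Since $f$ and $\mu_j$ are jointly Gaussian, (9) bounds $|\hat f_j(t)|$ by $ye^{-y^2/2}$ plus a negligible term. Here $y=2\pi|t|(\operatorname{Var}\mu_j)^{1/2}/(Mh)\ge c\ell^2$.

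Hence $\mathbb E_0\Upsilon^2=\tilde O(1/N)$.

*The denominator.* Apply (11) to four independent paths. By inclusion–exclusion, $\mathbb E_0(\Lambda-1)^4$ is the sum of $\mathbb E\prod_{\text{edges}}(e^V-1)$ over the graphs on four vertices with no isolated vertex. Each such graph has between two and six edges. By Hölder's inequality and (12), the sum is $O(\varepsilon^2)$. Thus the actual probability of $\{\Lambda<\frac12\}$, which equals $\mathbb E_0[\Lambda;\Lambda<\frac12]$, is $O(\varepsilon^2)$.

The second moment of the posterior mean is therefore at most
$$\mathbb E_0[\Upsilon^2/\Lambda;\Lambda\ge\tfrac12]+\mathbb E[f^2;\Lambda<\tfrac12]\le2\,\mathbb E_0\Upsilon^2+C\ell^2\varepsilon^2+\text{negligible}.$$
This proves (8) and Theorem 1(a). ∎

### D. The Matching Gain

From here to the end of Sec. IV the clutter is white but otherwise arbitrary. In particular, $s_k$ need not be Gaussian.

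**Lemma 4.** *For a kinematic target in white clutter and $j\ge\tau$, let $\nu_j^\circ$ be the part of $\nu_j$ produced by the last $\lceil\tau\rceil$ process noises. It is Gaussian, independent of $\nu_j-\nu_j^\circ$, and has covariance between $cS$ and $S$.*

*Proof.* The filter is linear in independent inputs, so only the lower bound needs proof. Work on one axis. Let $\zeta_t$ be the response of $\nu_t$ to $w_0,\dots,w_{t-1}$. Its variance is nondecreasing in $t$, and
$$\sum_{i<t}HA^{t-1-i}w_i=\zeta_t+\sum_{i<t}HA^{t-i}K\zeta_i .$$
For $t=\lceil\tau\rceil$, (6) gives $|HA^{t-i}K|\le C/\tau$. Taking $L^2$ norms yields $HW_\tau H^\top\le C\operatorname{Var}\zeta_t$, and Lemma 1 completes the proof. ∎

*Proof of Theorem 1(b).* We exhibit a function of the scans that is correlated with the LMMSE error. Write $Hx_j$ as a random walk $p_j$ plus a stable part, and let $e=p_k-\hat p_k$. The stable part and its prediction error have variance $O(1)$.

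Let $t=\lfloor\delta\tau\rfloor$ for a small constant $\delta\le1/4$, and let $\bar\xi$ be the average of $\xi_{k-t+1},\dots,\xi_k$. Let $U_j$ be the number of detections in $Y_j$ within $\sigma/2$ of $\hat z_j$. Define
$$D_j=\bar\xi-\hat z_j,\qquad\Theta=\sum_{k-2t<j\le k-t}D_j(U_j-\mathbb EU_j).$$
Split $U_j-\mathbb EU_j=I_j+\eta_j$, where $I_j$ is the centered indicator of $\{|\nu_j|\le\sigma/2\}$ and $\eta_j$ is the centered clutter count. We have $|\eta_j|\le N$, $\mathbb ED_j=0$ and $\mathbb ED_j^2\le C\sigma^2/\delta$.

The clutter offsets of scan $j$ do not enter $D_j$, and they enter $e$ only through a multiple of $s_j$. Hence $\mathbb E[eD_j\eta_j]=0$, and the terms $D_j\eta_j$ are mutually orthogonal. It follows that
$$\mathbb E\Theta^2\le C(tN^2+t^2)\sigma^2/\delta.$$

Let $\mathcal F_j$ be generated by $x_{0:j}$, $v_{0:j}$ and the clutter before scan $j$. The gain of (4) in the coordinate $p$ is $O(1/\tau)$, and $\|\nu_i\|_2=\sigma$ for all $i$. Hence, in $L^2$,
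$$\mathbb E[e\mid\mathcal F_j]=\nu_j+O(\delta\sigma+1),\qquad\mathbb E[D_j\mid\mathcal F_j]=\nu_j+O(1).$$
The remaining parts of $e$ and $D_j$ are centered and jointly independent of $\mathcal F_j$. Since $\mathbb EI_j=0$, we get
$$\mathbb E[eD_jI_j]=\mathbb E\big[\nu_j^2-\sigma^2;\ |\nu_j|\le\sigma/2\big]+O(\delta\sigma^2+\sigma).$$

By Lemma 4 and Chebyshev's inequality, $\mathbb P(|\nu_j|\le\sigma/2)\ge c$. For small fixed $\delta$ the right side is therefore at most $-c\sigma^2$. Since $\mathbb Ee^2\le C\sigma^2$,
$$\gamma_k\ge\frac{(\mathbb E[e\Theta])^2}{\mathbb Ee^2\,\mathbb E\Theta^2}\ge\frac{c\,t^2\sigma^4}{\sigma^2\cdot tN^2\sigma^2}\ge\frac cN.\qquad∎$$

### E. Other Kinematic Targets

*Proof of Theorem 2.* Let $\mu$ be the mean measure of the clutter offsets, which has mass $L$. Put $\psi(y)=\int e^{-|y-a|}\mu(da)$. Then $\int\psi\,dy\le CN$. Since $\psi(a)\ge e^{-|a-y|}\psi(y)$,
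$$\int\frac{e^{-2|a-y|}}{\psi(a)}\,\mu(da)\le1\qquad\text{for every }y.\tag{13}$$
Let $1,\chi_1,\dots,\chi_n$ be the coefficients of the characteristic polynomial of $A$, and put $\nabla y_j=y_j+\sum_i\chi_iy_{j-i}$. By Cayley–Hamilton, $\nabla z_j$ is a fixed linear combination of the noises at times $j-n,\dots,j$. Thus $\mathbb E|\nabla z_j|\le C$.

Let $t=\lceil\ell^2\rceil$ and $j_0=k-t-n+1$. A *chain* consists of one detection $y_j$ from each scan $j_0,\dots,k$. Call it *valid* if its normalized offsets $S^{-1/2}(y_j-\hat z_j)$ are within $1/\ell$ of one another and
$$\prod_{k-t<j\le k}\frac{e^{-2|\nabla y_j|}}{\psi(y_j-\hat z_j)}\ge e^t.\tag{14}$$
Its *endpoint* is its last normalized offset.

By (13) and successive conditioning, the sum of these products over all pure-clutter chains has mean at most $N^n$. So no pure-clutter chain is valid, except with probability $N^ne^{-t}$.

Put $\bar\nu_j=S^{-1/2}\nu_j$. We have
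$$\nu_{j+1}-\nu_j=H(A-I)(x_j-\hat x_j^-)+Hw_j+v_{j+1}-v_j-HAK(\nu_j+s_j),$$
so Lemma 1 gives $\mathbb E|\bar\nu_{j+1}-\bar\nu_j|^2\le C/N$. With probability $1-o(1)$, therefore, the true chain meets the closeness condition and every valid chain contains a true detection. In that event every valid endpoint is within $2/\ell$ of $\bar\nu_k$.

Let $\bar\nabla$ and $\bar\psi$ be the averages of $|\nabla z_j|$ and $\psi(\nu_j)$ over $k-t<j\le k$. By Jensen's inequality, the true chain satisfies (14) whenever
$$2\bar\nabla+\ln\bar\psi\le-1.\tag{15}$$
Also $S^{-1/2}H(x_k-\hat x_k)-\bar\nu_k\to0$ in $L^2$. It thus suffices to study the estimation of $\bar\nu_k$.

*Case $d\ge3$.* By Lemmas 1 and 4, the density of $\nu_j$ is at most $CN^{-d/2}$. Hence $\mathbb E\bar\psi\to0$, and (15) holds with probability $1-o(1)$.

To control the exceptional event, apply the polynomial fit of Lemma 1 to each of the last five disjoint blocks of $\lceil\tau\rceil$ sums $\xi_j$, and extrapolate to time $k$. Each normalized error is a Gaussian term plus a clutter term, both of bounded variance. The five clutter terms are independent. The coordinatewise median therefore estimates $\bar\nu_k$ with error tail $O(y^{-6})$, and so with bounded fourth moment.

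Take a valid endpoint, or zero if there is none, and clip each coordinate to within $B$ of this median. The error is $o(1)$ outside an event of probability $o(1)+O(B^{-4})$. For fixed $B$, the mean squared error is then $o(1)+O(B^{-2})$. Letting $B\to\infty$ proves the claim.

*Case $d=2$.* Here $m=2$. Let $g=S^{-1/2}\nu^\circ_{j_0}$, and write the linear regression of $\bar\nu_j$ on $g$ as $\bar\nu_j=B_jg+b_j$. The $b_j$ and $\bar\nabla$ are jointly independent of $g$. Since $B_{j_0}=I$, the increment bound gives $B_j=I+o(1)$.

With probability at least $1/2$ we have $|b_k|\le3$ and $\bar\nabla\le C_1$, for a suitable constant $C_1$. Condition on such values of $(b_j)$ and $\bar\nabla$. As a function of $g$,
$$\int\bar\psi\,dg\le CN/\sqrt{\det S}\le C.$$
Hence (15) fails only for $g$ in a set of area at most a constant $C_2$.

Choose a constant $\rho$ for which the annulus $5\le|g|\le\rho$ has area $C_2+1$. By Lemma 4 the density of $g$ is bounded below there. So with probability at least $c$, a valid endpoint exists and all valid endpoints have norm in $[1,3\rho]$.

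Let $\check\nu$ be a valid endpoint of norm at most $3\rho$, or zero if there is none. Then
$$\mathbb E|\bar\nu_k|^2-\mathbb E|\bar\nu_k-\check\nu|^2=\mathbb E|\check\nu|^2+2\,\mathbb E[\check\nu^\top(\bar\nu_k-\check\nu)]\ge c-o(1).\qquad∎$$

## V. Feedback Clutter

We now prove Theorem 3. Its last assertion is part of Lemma 1. For $d\ge2$ the ghosts are too few to cover the window, so we draw them from the optimal tracker's own predictive law. We use coordinates with $P=I$ and $S=I$.

### A. Clutter Model

At scan $j$, put $X=(x_j,z_j)$ and $e=x_j-\hat x_j^-$, and let
$$\Omega=\{X:\|e\|_\infty\le\ell,\ |z_j-Hx_j|\le\ell\}.$$
Set $\delta=N^{-1/(n+2)}$. Partition $\Omega$ into $M\le(C\ell/\delta)^n$ cells by cutting the range of $e$ into cubes of side at most $\delta$. Note that $M/N=\tilde O(\delta^2)$.

Let $\pi$ be the law of $X$ given $\mathcal Y_{j-1}$ and $X\in\Omega$. It is determined by the clutter already defined for the earlier scans. If $\Omega$ has conditional probability zero, use no ghosts. Otherwise, for each cell $b$ of mass $\pi_b>0$, put
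$$\bar q_b=\Big\lfloor\frac N{\ell^3}\Big(\pi_b+\frac1M\Big)\Big\rfloor,\qquad p_b(q)\propto e^{-\ell^2|q-\bar q_b|/\bar q_b},\quad0\le q\le2\bar q_b .$$
Then $\bar q_b/\ell^2\to\infty$, and
$$1/\bar q_b\le2\ell^3\min(1/\pi_b,\,M)/N.\tag{16}$$

Independently for each cell, draw a count from $p_b$, and then that many i.i.d. pairs from $\pi(\cdot\mid b)$. Their measurement components are the ghost detections. There are at most $4N/\ell^3$ of them, with offsets $O(\ell)$, so Lemma 3 completes the clutter. The event $X\notin\Omega$ is then negligible.

### B. Decomposition of the Gain

Fix $k$ and let $\mathcal G_j=\sigma(\xi_{0:k},\mathcal Y_j)$ for $-1\le j\le k$. The martingale $\mathbb E[x_k\mid\mathcal G_j]$ starts at $\hat x_k$ and ends at $\mathbb E[x_k\mid\mathcal Y_k]$. Given $x_j$ and $\xi_{0:k}$, the state $x_k$ is independent of $\mathcal Y_j$. The $j$th increment is therefore
$$\Phi_{k-j}\big(\mathbb E[x_j\mid\mathcal G_j]-\mathbb E[x_j\mid\mathcal G_{j-1}]\big).$$
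By orthogonality of the increments and Lemma 2(a),
$$\gamma_k\le C\tau\max_j\Delta_j,\qquad\Delta_j=\mathbb E\big|\mathbb E[x_j\mid\mathcal G_j]-\mathbb E[x_j\mid\mathcal G_{j-1}]\big|^2.\tag{17}$$
It remains to show that $\Delta_j=\tilde O(\delta^2/N)$.

### C. Computation of $\Delta_j$

We replace $Y_j$ by more informative data, which can only increase $\Delta_j$. First reveal whether $X\in\Omega$, and reveal $X$ itself if it is not. This contributes at most $\mathbb E[(|e|+C\ell)^2;X\notin\Omega]$, which is negligible.

Next reveal, for each cell, the randomly ordered list of its ghost pairs, with $X$ inserted in its own cell. By Lemma 3(b), $Y_j$ can be simulated from these data and $\mathcal G_{j-1}$. On $\Omega$ the posterior mean moves by at most $C\ell$, so negligible events may be discarded.

Given $\mathcal G_{j-1}$ and $X\in\Omega$, the law of $X$ is $\tilde\pi=\rho\,\pi$, where $\rho$ is the normalized likelihood of $\xi_{j:k}$. This is the likelihood of an observation
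$$\zeta=B(X)+\mathcal N(0,I_{n+m}),\qquad B(X)=\big(\mathcal I^{1/2}e,\ \nu_j/\sqrt{\tau-1}\big).$$
By Lemma 2(b), $|B|\le C\ell$ on $\Omega$, and $B$ varies by at most $C\delta$ within a cell. Outside a negligible event we have $|\zeta|\le C\ell$. Then $\ln\rho$ varies by at most $C\ell\delta\le1$ within each cell.

Let $\varphi$ be the standard normal density. Averaging over $\zeta$ gives
$$\mathbb E\sum_b\frac{\tilde\pi_b^2}{\pi_b}\le\mathbb E\int\rho^2d\pi=\int\frac{\int\varphi(\zeta-B)^2d\pi}{\int\varphi(\zeta-B)\,d\pi}\,d\zeta\le\int\sup_{|y|\le C\ell}\varphi(\zeta-y)\,d\zeta=\tilde O(1).\tag{18}$$

Let $\mathbb E_0$ refer to the law of the lists without the inserted $X$. Let $q_b$ be the size of list $b$, and let $\langle\cdot\rangle_b$ denote an average over that list. Put $r_b=p_b(q_b-1)/p_b(q_b)$ and $\bar e=e-\int e\,d\tilde\pi$. Define
$$\Lambda=\sum_b\pi_br_b\langle\rho\rangle_b,\qquad\Upsilon=\sum_b\pi_br_b\langle\rho\bar e\rangle_b,$$
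where an empty list contributes zero.

Let $\mathcal E$ be the event that $1\le q_b\le2\bar q_b$ for all $b$. Its complement is negligible under the actual law, because $p_b(0)=p_b(2\bar q_b)\le e^{-\ell^2}$. On $\mathcal E$, the hypothesis that a given entry $X'$ of list $b$ is the true pair has likelihood weight $\pi_br_b\rho(X')/q_b$. Thus $\Lambda$ is the likelihood ratio of the lists, and the posterior mean moves by $\Upsilon/\Lambda$.

On $\mathcal E$ we also have $r_b=\exp(\pm\ell^2/\bar q_b)$ and $\langle\rho\rangle_b\ge c\tilde\pi_b/\pi_b$. Hence $\Lambda\ge c$, and the mean squared move on $\mathcal E$ is
$$\mathbb E_0[|\Upsilon|^2/\Lambda;\mathcal E]\le C\,\mathbb E_0|\Upsilon|^2.$$

Under $\mathbb E_0$ the cells are independent. The mean $\mathbb E_0\Upsilon$ is negligible, since $\mathbb E_0r_b=1-p_b(2\bar q_b)$ and $\int\rho\bar e\,d\pi=0$. From the form of $p_b$,
$$\operatorname{Var}_0r_b\le C\ell^4/\bar q_b^2,\qquad\mathbb E_0[r_b^2/q_b;\ q_b\ge1]\le C/\bar q_b .$$
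On cell $b$, the function $\rho\bar e$ is bounded by $C\ell\,\tilde\pi_b/\pi_b$ and varies by at most $C\ell^2\delta\,\tilde\pi_b/\pi_b$. Decomposing each variance by conditioning on $q_b$, and then using (16), we obtain, up to a negligible term,
$$\mathbb E_0|\Upsilon|^2\le C\ell^6\sum_b\tilde\pi_b^2\Big(\frac1{\bar q_b^2}+\frac{\delta^2}{\bar q_b}\Big)\le\frac{C\ell^{12}}{N}\Big(\frac MN+\delta^2\Big)\sum_b\frac{\tilde\pi_b^2}{\pi_b}.$$
By (18), $\Delta_j=\tilde O(\delta^2/N)$. By (17), $\gamma_k=\tilde O(\delta^2)$, which proves Theorem 3. ∎

## VI. Discussion

The target simulated in [1] has one axis, with eigenvalues $1$ and $0.95$, so $d=1$. The usual gate with probability $0.99$ corresponds to $\kappa\approx2.2$. For these dynamics the LMMSE position error variance is of order $N$. Under the white clutter of Sec. IV-A, no tracker reduces it by more than a power of $\ln N$.

If the eigenvalue $0.95$ is replaced by $1$, then $d=3$. Every white clutter now allows a position error variance that is a vanishing fraction of the LMMSE value. The feedback clutter of Sec. V removes this advantage without changing the moments (3).

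Both constructions resemble the clutter of [1] in small samples. In the proof of Lemma 3 we have $G/L\to0$, $\Xi/L\to\kappa I$, and $a_0\to0$ in probability. Any fixed number of normalized offsets from one scan therefore converge in total variation to independent uniform variables on the window $[-\sqrt{3\kappa},\sqrt{3\kappa}]^m$. A vanishing fraction of the clutter lies outside this window, where the true detection can also fall in our model.

The lower bounds on the error also apply to a tracker that points its own window. Suppose the clutter is centered at a function of the past scans lying within $\ell$ of $\hat z_k$ in the norm $|\cdot|_S$, with covariance still $\kappa S$. Keep the same ghosts and apply Lemma 3 about the new center. The proofs of Theorems 1(a) and 3 are unchanged, although the resulting clutter need not be white.

## VII. Conclusion

For kinematic targets in heavy clutter with the moments (3), averaging the detections is asymptotically minimax among all trackers. White clutter is asymptotically least favorable exactly when the target diffuses on a line. In that case the smallest gain that white clutter can leave is of order $1/N$, up to logarithms.

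These results are asymptotic, and they assume a fixed number of detections that always includes the true one. They do not concern track loss, and they do not assert that averaging is optimal in independent uniform clutter. We do not know the best exponent in Theorem 3.
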